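\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\avg}{avg}

\title{A Data-Rate Theorem for Identifiable Representation and Model Learning in Latent Dynamic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent dynamic model learned from low-level observations is reliable only if the data determine it. For deterministic high-order systems, the known guarantee uses every input in an interval, applied at every state. A system in operation supplies one trajectory, often with finitely many input values. In this work, we determine when such a trajectory is enough. For almost every linear latent system with system matrix $A$, and every stationary policy satisfying a mild mixing condition, the latent variables and the model are identifiable if and only if the entropy of the policy exceeds $\max\{0,\log(1/|\det A|)\}$. The observation map is an arbitrary measurable injection, and the system may be unstable and have any number of inputs. Above the threshold, every encoder that fits a nonsingular linear model is affine in the true state. In single-input controllable canonical form, the squared errors of the encoder and the model are at most a constant times the prediction loss. At or below the threshold, the data of a stable system are fitted exactly by every stable linear model, even when the input is white noise.
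\end{abstract}

\section{Introduction}

An autonomous vehicle that works from camera images has to learn two things at once: an encoder that turns an image into a state, and a model that predicts how this state responds to inputs. The usual method minimizes a prediction error in the learned coordinates. Because the learner chooses these coordinates, a small error need not mean that the true state or the true dynamics have been found. Identifiability theory asks when it does.

Zhang and Xie \cite{source} gave an answer for deterministic high-order systems. They showed that a model in controllable canonical form identifies the latent variables up to scaling. Their proof compares different inputs at the same state, for every state in $\R^n$ and every input in an interval, and they name discrete inputs as an open direction. Such counterfactual data are seldom available. A spacecraft in orbit produces a single trajectory under its own controller, and its thrusters are either on or off.

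When the state is measured directly, the standard criterion for an informative trajectory is persistency of excitation \cite{willems}, and a random binary signal satisfies it. We show that an unknown nonlinear observation map changes the criterion. For the system $z_{t+1}=Az_t+Bu_t$, with inputs drawn from a finite set by a policy $\pi(\cdot\mid z_t)$, it becomes
\begin{equation}\label{threshold}
H(u_t\mid z_t)>\max\Big\{0,\ \log\frac{1}{|\det A|}\Big\}.
\end{equation}
The left side is the average Shannon entropy of the policy.

To see where this comes from, regard the state of a stable system as a memory. Each step contracts volume and frees $\log(1/|\det A|)$ nats of space. If the inputs fit into this space, the state is a lossless record of all past inputs. An expressive encoder can then read the record and replay it through any stable model. If the inputs do not fit, information is lost, and we prove that the loss destroys every false model at once. The contributions of this paper are as follows.
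\begin{itemize}
\item We prove that \eqref{threshold} is sufficient for identifiability up to an affine map (Theorem \ref{main}). The encoder is only measurable, the order of the system need not be known, and the input matrix need not be sparse. Unstable systems under feedback are included.
\item We prove that \eqref{threshold} is necessary, including the case of equality. Both directions hold outside one null set of systems, which does not depend on the policy. To our knowledge, this is the first necessary and sufficient excitation condition for learning deterministic latent systems from one trajectory with discrete inputs.
\item For the single-input objective of \cite{source}, we recover their conclusion from one trajectory whenever \eqref{threshold} holds, with as few as two input levels. We also bound the squared estimation error by a constant times the loss (Theorem \ref{canonical}).
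\end{itemize}

\section{Related Work}

\subsection{Identifiable Representation Learning for Dynamic Processes}
Many results obtain identifiability from a probabilistic model of the latents, such as conditional independence \cite{ivae} or Gaussianity \cite{richid,lejepa}. The closest result for a behavior policy is that of Zhang et al.\ \cite{cwm}. For jointly Gaussian states and actions, they show that a spectral separation condition and a nondegenerate conditional action covariance are sufficient. Results for deterministic mechanisms use equivariance under known mechanisms \cite{mechanisms}, sparse perturbations \cite{sparse}, or controllable canonical forms \cite{source}. Canonical forms have also been built into world models for control \cite{das}. Table \ref{comparison} compares the settings.

\begin{table}[h]
\caption{Settings of the closest identifiability results. The last row holds for almost every linear system.}
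\label{comparison}
\centering\small
\begin{tabular}{ccccc}
\hline
Work & Data & Inputs & Noise & Condition\\
\hline
\cite{sparse} & perturbed pairs & direct perturbations & none & sufficient\\
\cite{source} & all state--input pairs & interval & none & sufficient\\
\cite{cwm} & stationary policy & Gaussian & Gaussian & sufficient\\
This paper & stationary policy & finite set & none & necessary and sufficient\\
\hline
\end{tabular}
\end{table}

\subsection{Data-Rate Theorems}
Let
\[
\chi_s=\sum_{|\lambda|<1}\log\frac1{|\lambda|},\qquad \chi_u=\sum_{|\lambda|>1}\log|\lambda|,
\]
where the sums run over the eigenvalues of $A$ with multiplicity. The classical data-rate theorem identifies $\chi_u$ as the critical communication rate for stabilization \cite{tatikonda,nair}. We show that \eqref{threshold} is equivalent to $h>\max\{\chi_s,\chi_u\}$, where $h$ is the entropy rate of the input sequence. Identification therefore requires the stabilization rate to be exceeded in both directions of time.

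\subsection{Entropy of Overlapping Self-Affine Measures}
With independent discrete inputs, the stationary law of a stable state is a self-affine measure. The quantity $\kappa$ used below is the projection entropy of Feng and Hu \cite{fenghu}. The exponential separation condition, and the strategy of playing it against entropy growth, are due to Hochman \cite{hochman}. Saturation along an invariant subspace appears in \cite{hochmanrd}. Jordan and Rapaport \cite{jr} treat dependent digits on the line, and Rapaport \cite{rapaport} treats diagonal matrices by non-conformal partitions. Separation has recently been weakened to the absence of exact overlaps on the line \cite{openai,kk} and for diagonal systems \cite{rapaport26}.

These works compute the dimension of one measure. We have to compare the true system with a learned one that is arbitrary, so it may have exact overlaps, Jordan blocks, or poles in common with the true system. We therefore prove the entropy estimates that we need. They are tools here, and we claim no priority for them as dimension formulas. The proofs borrow Gaussian smoothing from \cite{bv} and randomly translated grids from \cite{varju}. The limiting total variation distance in Lemma \ref{forgotten} is in the spirit of the zero--two law \cite{derriennic}.

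\section{Materials and Methods}

\subsection{Representation and Model Learning from One Trajectory}

\paragraph{Latent Dynamic Systems}
We consider
\begin{equation}\label{system}
z_{t+1}=Az_t+Bu_t,\qquad x_t=g(z_t),
\end{equation}
where $z_t\in\R^n$ and $g:\R^n\to\R^{n_x}$ is an unknown Borel injection. Such a map has a Borel inverse on its image, so functions of $x_t$ and functions of $z_t$ are the same random variables. The input takes values in a finite set $U\subset\R^d$, $d\ge1$, whose differences span $\R^d$. Each value has positive probability.

The process $(z_t,u_t)_{t\in\mathbb Z}$ is stationary and is generated by a policy. That is, given the states up to time $t$ and the earlier inputs, $u_t$ has a law $\pi(\cdot\mid z_t)$. We write
\[
\cP_t=\sigma(u_s:s<t),\qquad \cF_t=\sigma(u_s:s\ge t),\qquad u_{[s,t)}=(u_s,\dots,u_{t-1}).
\]
All $\sigma$-algebras are taken modulo null sets, and logarithms are natural. The entropy rate is
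\[
h=\lim_{N\to\infty}\tfrac1N H(u_{[0,N)})=H(u_0\mid\cP_0)=H(u_{-1}\mid\cF_0).
\]

\begin{assumption}[mixing]\label{mixing}
The $\sigma$-algebra $\cP_0\cap\cF_0$ is trivial. In other words, no nonconstant quantity can be computed exactly both from the past inputs and from the future inputs.
\end{assumption}

\begin{assumption}[non-resonance]\label{nonres}
The matrix $A$ has no eigenvalue of modulus $0$ or $1$. For each complex left eigenvector $\ell$, with $\ell A=\lambda\ell$, there is $\beta>0$ such that for infinitely many $N$,
\begin{equation}\label{separation}
\Big|\sum_{k=0}^{N-1}\lambda^k\,\ell B(v_k-v'_k)\Big|\ge\beta^N\quad\text{for all distinct }v,v'\in U^N.
\end{equation}
\end{assumption}

Assumption \ref{mixing} holds for independent inputs and for a large class of feedback policies. Assumption \ref{nonres} holds for almost every system. Section \ref{results} proves these facts and shows that neither assumption can be dropped. Under Assumption \ref{nonres}, two distinct input words of equal length never lead from one state to the same state. So a false model cannot be exposed by a collision of this kind.

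Assumption \ref{mixing} gives $h>0$, since otherwise $u_0$ would be $\cP_0$-measurable. For any stationary process with finitely many values, the tails $\bigcap_t\cF_t$ and $\bigcap_t\cP_t$ coincide \cite{rs}. Both are therefore trivial, and the inputs are ergodic. Apart from this fact, the proofs use only textbook results.

\paragraph{Representation and Model Learning}
The learner chooses an order $\hat n$, a Borel encoder $f:\R^{n_x}\to\R^{\hat n}$, and matrices $\hat A,\hat B$. The loss is
\begin{equation}\label{loss}
\cL(f,\hat A,\hat B)=\E\,\big|f(x_{t+1})-\hat Af(x_t)-\hat Bu_t\big|^2 .
\end{equation}
We will see that $z_t$ is a function of the input sequence. By the ergodic theorem, the loss of a fixed model is then almost surely its long-run average error along one trajectory. We call a model \emph{exact} if its loss is zero. The true model is exact.

\subsection{Information Retained by a Linear Filter}\label{filters}
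In this section, $(u_t)$ is any stationary process in $U$ that satisfies Assumption \ref{mixing}. A \emph{filter} is a process
\[
y_t=\sum_{k\ge0}M^k\gamma(u_{t-1-k}),\qquad\text{so that}\qquad y_{t+1}=My_t+\gamma(u_t).
\]
Here $M$ is an invertible map of a real vector space $V$ of dimension $r$, with spectral radius less than one, and $\gamma:U\to V$. We identify $V$ with $\R^r$ so that $\rho=\|M\|<1$. Define
\[
\chi(y)=-\log|\det M|,\qquad \kappa(y)=I(u_{-1};y_0\mid\cF_0)=h-H(u_{-1}\mid y_0,\cF_0).
\]
Both vanish if $V=0$. For an invariant subspace $F$, the image $y/F$ of $y$ in $V/F$ is again a filter. We put $\chi(F)=-\log|\det(M|_F)|$. Then $\chi(y)=\chi(y/F)+\chi(F)$, and $\chi(F)>0$ unless $F=0$.

We write $H_d$ for differential entropy and $\lfloor\cdot\rfloor$ for the coordinatewise integer part. Auxiliary Gaussian vectors are centered and independent of each other and of everything else. Let $G$ be a standard Gaussian vector, and let
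\[
X_j=M^{-j}y_0+G\qquad(j\in\mathbb Z).
\]
This is a measurement of $y_0$ at scale $M^j$. Coarser measurements are noisy versions of finer ones. Precisely, if $G''$ has covariance $I-MM^T$, then
\begin{equation}\label{degrade}
MX_{j+1}+G''\text{ and }X_j\text{ have the same joint law with the inputs.}
\end{equation}

\begin{lemma}\label{basic}
Write $\kappa=\kappa(y)$ and $\Phi_j=H_d(X_j\mid\cF_0)$.
\begin{itemize}
\item[(a)] $I(u_{[-N,0)};y_0\mid\cF_0)=N\kappa$. If $\kappa=0$, then $y_0$ is almost surely constant.
\item[(b)] $H(\lfloor M^{-N}y_0\rfloor\mid\cF_0)=N\kappa+o(N)$ and $\Phi_N=N\kappa+o(N)$.
\item[(c)] $\kappa\le\min\{h,\chi(y)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $\cF_{-k}$, the vectors $y_0$ and $y_{-k}$ determine each other. Hence $I(u_{-k-1};y_0\mid\cF_{-k})=\kappa$ for all $k\ge0$, and the chain rule gives the identity. If $\kappa=0$, then $y_0$ is conditionally independent of $\cP_0$ given $\cF_0$. Being $\cP_0$-measurable, it is then also $\cF_0$-measurable, and hence constant.

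(b) Let $Q=\lfloor M^{-N}y_0\rfloor$. The vector $M^{-N}y_0-y_{-N}$ is $\cF_{-N}$-measurable and $y_{-N}$ is bounded, so $H(Q\mid\cF_{-N})=O(1)$. Thus
\[
H(Q\mid\cF_0)=\sum_{k=0}^{N-1}I(u_{-k-1};Q\mid\cF_{-k})+O(1).
\]
Each term is at most $\kappa$. Given $\varepsilon>0$, martingale convergence provides a finite partition $\mathcal Q$ of $V$, with boundaries that are null for the law of $y_0$, such that $I(u_{-1};\mathcal Q(y_0)\mid\cF_0)>\kappa-\varepsilon$. Now $Q$ and $\cF_{-k}$ determine $y_{-k}$ to within $\sqrt r\rho^{N-k}$. They therefore determine $\mathcal Q(y_{-k})$ with an error probability that tends to zero as $N-k\to\infty$. By Fano's inequality, all but a bounded number of the terms exceed $\kappa-2\varepsilon$. This proves the first estimate. For the second,
\[
\Phi_N-H_d(G)=I(y_0;X_N\mid\cF_0)=H(Q\mid\cF_0)-H(Q\mid X_N,\cF_0)+I(y_0;X_N\mid Q,\cF_0).
\]
The last two terms are $O(1)$, because $X_N-Q$ is $G$ plus a bounded vector.

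(c) Clearly $\kappa\le h$. Also $\Phi_N=N\chi(y)+H_d(y_0+M^NG\mid\cF_0)\le N\chi(y)+O(1)$.
\end{proof}

We next ask which small displacements of the state can be detected at fine scales. For a probability measure $\eta$ on $V$, let $\Delta(\eta,\theta)=\|\eta*\delta_\theta-\eta\|$, where the norm is the $L^1$ distance between densities. Put
\[
D_j(\theta)=\Delta\big(\Law(X_j\mid\cF_0),\theta\big).
\]
This random function is even and subadditive. Shifting a standard Gaussian by $\theta$ changes it by at most $|\theta|$ in norm, so $D_j(\theta)\le|\theta|$. In particular, $D_j$ is $1$-Lipschitz.

\begin{lemma}\label{forgotten}
There is a deterministic continuous function $D$ such that, for every $R$,
\[
\E\sup_{|\theta|\le R}|D_j(\theta)-D(\theta)|\to0\qquad(j\to\infty).
\]
The set $E=\{\theta:D(\theta)=0\}$ is an $M$-invariant subspace, and
\begin{equation}\label{saturation}
\kappa(y)\ge\kappa(y/E)+\chi(E).
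\end{equation}
\end{lemma}

We call $E$ the \emph{forgotten subspace} of the filter.

\begin{proof}
We prove the three claims in turn.

\textbf{Step 1.} Let $\tilde X_j=M^{-j}y_j+G$ and $\tilde D_j(\theta)=\Delta(\Law(\tilde X_j\mid\cF_j),\theta)$. By stationarity, the functions $\tilde D_j$ and $D_j$ have the same law. We have
\begin{equation}\label{advance}
\tilde X_{j+1}=\tilde X_j+M^{-j-1}\gamma(u_j),
\end{equation}
so $\Law(\tilde X_{j+1}\mid\cF_j)$ is a translate of $\Law(\tilde X_j\mid\cF_j)$. Convexity of the norm gives
\[
\tilde D_{j+1}(\theta)\le\E[\tilde D_j(\theta)\mid\cF_{j+1}].
\]
This bounded reverse submartingale converges in $L^1$. Its limit is measurable with respect to the trivial tail, so it is a constant $D(\theta)$. The common Lipschitz bound gives continuity of $D$ and the stated uniformity.

\textbf{Step 2.} The function $D$ is continuous, even and subadditive, so $E$ is a closed subgroup of $V$. By \eqref{degrade}, $D_j(M\theta)\le D_{j+1}(\theta)$, and hence $ME\subset E$. The identity component $E^0$ of a closed subgroup of $\R^r$ is a linear subspace and is open in the subgroup. Since $M$ is invertible, $ME^0=E^0$. For $\theta\in E$ we have $M^k\theta\to0$. So $M^k\theta\in E^0$ for large $k$, and $\theta\in E^0$.

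\textbf{Step 3.} Fix $m\ge1$. Let $G_1,G_2$ be standard Gaussian vectors in $E$ and $E^\perp$, and put $\Theta_i=M^{-m}G_i$ and $\Theta=\Theta_1+\Theta_2$. Note that $\Theta_1\in E$. Consider
\[
J_j=I(\Theta;X_j+\Theta\mid\cF_0)=H_d(X_j+\Theta\mid\cF_0)-\Phi_j .
\]
Removing the independent summand $G$ from $X_j+\Theta$ can only lower its entropy. Therefore $J_j\ge m\chi(y)+\Phi_{j-m}-\Phi_j$. Averaging over $j$ and using Lemma \ref{basic}(b), we obtain
\begin{equation}\label{lower}
\limsup_{j\to\infty} J_j\ge m\big(\chi(y)-\kappa(y)\big).
\end{equation}
For an upper bound we use the chain rule:
\begin{equation}\label{split}
J_j=I(\Theta_1;X_j+\Theta_1\mid\cF_0)+I(\Theta_2;X_j+\Theta\mid\cF_0).
\end{equation}

Let $P_{j,\theta}$ be the joint law of $X_j+\theta$ and $(u_t)_{t\ge0}$. The first term of \eqref{split} is at most $\E\,\mathrm{KL}(P_{j,\Theta_1}\|P_{j,0})$. For fixed $\theta\in E$, the density $\Lambda_j=dP_{j,\theta}/dP_{j,0}$ satisfies
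\[
\int|\Lambda_j-1|\,dP_{j,0}=\E D_j(\theta)\to0 .
\]
Data processing from the pair $G+\theta$, $G$ gives $\int\Lambda_j^2\,dP_{j,0}\le e^{|\theta|^2}$ and $\mathrm{KL}(P_{j,\theta}\|P_{j,0})\le|\theta|^2/2$. By the first bound, $\Lambda_j\log\Lambda_j$ is uniformly integrable, so the divergence tends to zero. By the second bound and dominated convergence, the first term of \eqref{split} tends to zero.

The second term of \eqref{split} is the mutual information between $\Theta_2$ and the pair $(\tilde X_j+\Theta,(u_t)_{t\ge j})$. By \eqref{advance}, this pair determines the pair with index $j+1$. So for $j\ge m$ the term is at most its value at $j=m$, which is
\[
H_d(y_0+M^mG+G_1+G_2\mid\cF_0)-H_d(y_0+M^mG+G_1\mid\cF_0).
\]
The first entropy is bounded above uniformly in $m$. Let $\Pi$ be the orthogonal projection onto $E^\perp\cong V/E$. By the chain rule, and by Lemma \ref{basic}(b) for $y/E$, the second entropy is at least
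\[
H_d\big(\Pi(y_0+M^mG)\mid\cF_0\big)+H_d(G_1)=m\kappa(y/E)-m\chi(y/E)+o(m).
\]
Hence $\limsup_jJ_j\le m(\chi(y/E)-\kappa(y/E))+o(m)$. Comparing with \eqref{lower} and letting $m\to\infty$ proves \eqref{saturation}.
\end{proof}

The next inequality lets us handle dependent inputs. It transfers approximate shift invariance from a mixture to its components.

\begin{lemma}\label{mixture}
Let $W$ take finitely many values, let $X$ have a density on $\R^r$, and let $G'$ be a nondegenerate Gaussian vector independent of $(W,X)$. For $|\theta|\le R$,
\[
\E\,\Delta(\Law(X\mid W),\theta)\le\Delta(\Law(X),\theta)+C\sqrt{I(W;X\mid X+G')},
\]
where $C$ depends only on $R$ and the law of $G'$.
\end{lemma}

\begin{proof}
Let $p$ and $\varphi$ be the densities of $X$ and $G'$. Let $q_x$ and $q'_{x'}$ be the laws of $W$ given $X=x$ and given $X+G'=x'$. Pinsker's and Jensen's inequalities give
\[
\varepsilon:=\iint p(x)\varphi(x'-x)\,\|q_x-q'_{x'}\|\,dx\,dx'\le\sqrt{2I(W;X\mid X+G')}.
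\]
The left side of the lemma equals $\int\|p(x)q_x-p(x-\theta)q_{x-\theta}\|\,dx$, which is at most
\[
\Delta(\Law(X),\theta)+\int\min\{p(x),p(x-\theta)\}\,\|q_x-q_{x-\theta}\|\,dx .
\]
Multiply the inequality $\|q_x-q_{x-\theta}\|\le\|q_x-q'_{x'}\|+\|q_{x-\theta}-q'_{x'}\|$ by
\[
\min\{p(x),p(x-\theta)\}\cdot\min\{\varphi(x'-x),\varphi(x'-x+\theta)\}
\]
and integrate in $x$ and $x'$. This bounds the last integral by $2\varepsilon/\int\min\{\varphi(v),\varphi(v+\theta)\}\,dv$. The denominator is bounded below for $|\theta|\le R$.
\end{proof}

We call a filter \emph{separated} if there is $\beta>0$ such that, for infinitely many $N$, the vectors $\sum_{k<N}M^k\gamma(v_k)$ for distinct words $v\in U^N$ are at least $\beta^N$ apart.

\begin{lemma}\label{lossless}
If a filter is separated and its forgotten subspace is zero, then $\kappa(y)=h$.
\end{lemma}

\begin{proof}
We reveal the contribution of an input word to the state, one scale at a time. There are four steps:
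\begin{itemize}
\item Step 1 shows that, after the coarse scales are revealed, the word has entropy $N(h-\kappa)+o(N)$, and the state says almost nothing more about it.
\item Step 2 deduces that the remaining uncertainty consists of shifts that are hard to detect.
\item Step 3 shows that these shifts are small, because no direction is forgotten.
\item Step 4 concludes that the remaining entropy is $o(N)$.
\end{itemize}
Let $N\to\infty$ along the sequence in the definition of separation. Put
\[
W=u_{[0,N)},\qquad S=\sum_{t=0}^{N-1}M^{-t-1}\gamma(u_t),\qquad\text{so that}\qquad M^{-N}y_N=y_0+S.
\]
Let $\zeta_0,\zeta_1,\dots$ be uniform on $[0,1)^r$, independent of each other and of everything else. Define
\[
Q_j=\lfloor M^{-j}S+\zeta_j\rfloor,\qquad \cA=\cF_N\vee\sigma(\zeta_0,\zeta_1,\dots),\qquad \cG_j=\cA\vee\sigma(Q_0,\dots,Q_j).
\]
Fix an integer $q\ge1$ with $\rho^{-q}\beta>1$, and let $K=qN$. Distinct words give values of $M^{-K}S$ at least $\rho^{-K}\beta^N$ apart. So $W$ is $\cG_K$-measurable for large $N$. We write $\avg$ for the average over $0\le j<K$.

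\textbf{Step 1.} We claim that
\begin{align}
H(W\mid\cG_0)&=N(h-\kappa)+o(N),\label{e1}\\
I(W;y_N\mid\cG_0)&=o(N),\label{e2}\\
I(W;X_K\mid\cA)&=o(N).\label{e3}
\end{align}
The integer vectors $Q_0$ and $\lfloor M^{-N}y_N\rfloor$ differ by a bounded amount. By stationarity and Lemma \ref{basic}(b), both $H(Q_0\mid\cA)$ and $I(Q_0;y_N\mid\cA)$ equal $N\kappa+o(N)$. Also $H(W\mid\cA)=Nh$, and $I(W;y_N\mid\cA)=N\kappa$ by Lemma \ref{basic}(a). Since $Q_0$ is a function of $W$ given $\cA$, subtraction gives \eqref{e1} and \eqref{e2}.

For \eqref{e3}, let $W^-=u_{[-K,0)}$. Then
\[
I(W;W^-\mid\cA)\le H(W^-)-H(W^-\mid\cF_0)=H(W^-)-Kh=o(N).
\]
Given $W^-$, the vector $X_K$ is a translate of $y_{-K}+G$. Hence $I(W;X_K\mid W^-,\cA)=O(1)$, and \eqref{e3} follows.

\textbf{Step 2.} Put $Z_j=X_j+M^{-j}S=M^{-j-N}y_N+G$, and fix $m\ge1$. For any random vector $Y$, the chain rule gives
\[
\sum_{j<K}I(Q_{j+m};Y\mid\cG_j)\le\sum_{j<K}\ \sum_{i=j}^{j+m-1}I(Q_{i+1};Y\mid\cG_i)\le m\,I(W;Y\mid\cG_0)\le m\,I(W;Y\mid\cA).
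\]
Take $Y=X_K$ and $Y=y_N$. By \eqref{degrade}, \eqref{e2}, \eqref{e3} and data processing,
\[
\avg I(Q_{j+m};X_j\mid\cG_j)\to0,\qquad \avg I(Q_{j+m};Z_j\mid\cG_j)\to0 .
\]
Let $\eta_j,\xi_j$ be the laws of $X_j,Z_j$ given $\cG_j$. Let $\eta_j^+,\xi_j^+$ be their laws given $\cG_j$ and $Q_{j+m}$. By Pinsker's inequality,
\[
\avg\E\|\eta_j^+-\eta_j\|\to0,\qquad\avg\E\|\xi_j^+-\xi_j\|\to0.
\]
The vector $s_j=M^m(Q_{j+m}-\zeta_{j+m})$ is within $\sqrt r\rho^m$ of $M^{-j}S$. Because of the independent summand $G$, this gives
\[
\|\xi_j^+-\eta_j^+*\delta_{s_j}\|\le\sqrt r\rho^m,\qquad
\|\eta_j*\delta_{s_j}-\eta_j*\delta_{M^{-j}S}\|\le\sqrt r\rho^m .
\]
Thus $\avg\E\|\xi_j-\eta_j*\delta_{M^{-j}S}\|\le2\sqrt r\rho^m+o(1)$. The left side does not depend on $m$, so it tends to zero.

Let $S'_j$ be a conditionally independent copy of $S$ given $\cG_j$, and put $\theta_j=M^{-j}(S-S'_j)$. Both copies give the same $Q_j$, so $|\theta_j|\le\sqrt r$. The last estimate holds for each copy, and the triangle inequality yields
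\begin{equation}\label{invisible}
\avg\E\,\Delta(\eta_j,\theta_j)\to0 .
\end{equation}

\textbf{Step 3.} Let $G'$ have covariance $M^{-1}M^{-T}-I$, which is positive definite. Then $M(X_j+G')$ and $X_{j-1}$ have the same joint law with the inputs. Since the $Q_i$ are functions of $W$ given $\cA$,
\[
I(W;X_j\mid X_j+G',\cG_j)\le I(W;X_j\mid X_j+G',\cA)=I(W;X_j\mid\cA)-I(W;X_{j-1}\mid\cA).
\]
The right side telescopes, so its average tends to zero by \eqref{degrade} and \eqref{e3}. Let $\iota_j$ be the value of $I(W;X_j\mid X_j+G')$ under the conditional law given $\cG_j$. We have shown that $\avg\E\,\iota_j\to0$.

Apply Lemma \ref{mixture} under this conditional law. Note that $\Law(X_j\mid W,\cG_j)=\Law(X_j\mid\cF_0)$. With $\varepsilon_j=\sup_{|\theta|\le\sqrt r}|D_j(\theta)-D(\theta)|$, we get, almost surely and for all $|\theta|\le\sqrt r$,
\[
D(\theta)\le\Delta(\eta_j,\theta)+C\sqrt{\iota_j}+\E[\varepsilon_j\mid\cG_j].
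\]
Substitute $\theta=\theta_j$. By \eqref{invisible} and Lemma \ref{forgotten}, $\avg\E D(\theta_j)\to0$. The function $D$ is continuous and vanishes only at zero, and the $\theta_j$ are bounded. Hence $\avg\E|\theta_j|\to0$.

\textbf{Step 4.} Let $Q'_{j+1}=\lfloor M^{-j-1}S'_j+\zeta_{j+1}\rfloor$. The law of $S$ given $\cG_j$ does not involve $\zeta_{j+1}$, so $(S,S'_j)$ is independent of $\zeta_{j+1}$. Therefore
\[
\mathbb P(Q_{j+1}\ne Q'_{j+1})\le\sqrt r\,\|M^{-1}\|\,\E|\theta_j| .
\]
The difference $Q_{j+1}-Q'_{j+1}$ lies in a fixed finite set, so $\avg H(Q_{j+1}-Q'_{j+1})\to0$ by Fano's inequality. By conditional independence,
\[
H(Q_{j+1}\mid\cG_j)=H(Q_{j+1}\mid\cG_j,S'_j)\le H(Q_{j+1}-Q'_{j+1}).
\]
Since $W$ is $\cG_K$-measurable, $H(W\mid\cG_0)=\sum_{j<K}H(Q_{j+1}\mid\cG_j)=o(N)$. Comparison with \eqref{e1} gives $\kappa=h$.
\end{proof}

We can now compare a true filter with a learned one. No separation is required of the learned filter.

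\begin{proposition}\label{rigidity}
Let $y$ be a filter with matrix $M_1$ on $V_1$. Suppose that every left eigenvector $\ell$ of $M_1$ satisfies the condition \eqref{separation}, with $\ell(\gamma(v_k)-\gamma(v'_k))$ in place of $\ell B(v_k-v'_k)$.
\begin{itemize}
\item[(a)] $\kappa(y)=\min\{h,\chi(y)\}$.
\item[(b)] Suppose $h>\chi(y)$. Let $w$ be any filter, with matrix $M_2$ on $V_2$, such that $w_0$ is measurable with respect to $\sigma(y_0)\vee\cF_0$. Then $w_0=Ty_0+c$ almost surely, for a constant $c$ and a linear map $T$ with $TM_1=M_2T$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\kappa(y)<h$, and let $w$ be any filter with the measurability in (b). We allow $V_2=0$. The pair $Y=(y,w)$ is a filter on $V_1\oplus V_2$, and $\kappa(Y)=\kappa(y)$ by the definition of $\kappa$. Among the invariant subspaces $F$ with
\begin{equation}\label{maximal}
\kappa(Y)\ge\kappa(Y/F)+\chi(F),
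\end{equation}
which include $F=0$, choose one of largest dimension. The forgotten subspace of $Y/F$ is zero. Otherwise, by \eqref{saturation}, its preimage would be a larger subspace satisfying \eqref{maximal}.

We claim that $F$ projects onto $V_1$. If not, its projection is a proper $M_1$-invariant subspace, and some left eigenvector $\ell$ of $M_1$ vanishes on it. Then $\ell$ defines a functional on $(V_1\oplus V_2)/F$, which shows that $Y/F$ is separated. Lemma \ref{lossless} gives $\kappa(Y/F)=h$. By \eqref{maximal}, this contradicts $\kappa(Y)<h$.

It follows that $\chi(F)=\chi(y)+\chi(F\cap V_2)$. Lemma \ref{basic}(c) and \eqref{maximal} now give
\[
\chi(y)\ge\kappa(y)\ge\kappa(Y/F)+\chi(y)+\chi(F\cap V_2).
\]
So $\kappa(y)=\chi(y)$, $F\cap V_2=0$ and $\kappa(Y/F)=0$. Thus $F$ is the graph of a linear map $T$, and its invariance means $TM_1=M_2T$. The filter $Y/F$ is isomorphic to $w-Ty$, which is constant by Lemma \ref{basic}(a).

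We have shown that $\kappa(y)<h$ forces $\kappa(y)=\chi(y)$. With Lemma \ref{basic}(c), this proves (a). In (b) we have $\kappa(y)\le\chi(y)<h$, so the argument applies.
\end{proof}

\subsection{The Data-Rate Theorem}
We return to the system \eqref{system} and the loss \eqref{loss}. A matrix is \emph{stable} if all its eigenvalues lie inside the unit circle, and \emph{antistable} if all lie outside it.

\begin{theorem}\label{main}
Suppose Assumptions \ref{mixing} and \ref{nonres} hold. Then
\begin{equation}\label{balance}
H(u_{t-1}\mid z_t)=\max\{0,h-\chi_s\},\qquad H(u_t\mid z_t)=\max\{0,h-\chi_u\},
\end{equation}
and condition \eqref{threshold} is equivalent to $h>\max\{\chi_s,\chi_u\}$.
\begin{itemize}
\item[(a)] If \eqref{threshold} holds, then for every exact model with $\hat A$ nonsingular, of any order, there are a matrix $T$ and a vector $c$ such that
\[
f(x_t)=Tz_t+c\ \text{ almost surely},\qquad TA=\hat AT,\qquad TB=\hat B,\qquad \hat Ac=c .
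\]
If $(\hat A,\hat B)$ is controllable, then $T$ is surjective. In that case $\hat n\le n$, and $T$ is invertible when $\hat n=n$.
\item[(b)] If \eqref{threshold} fails, there are exact models with $\hat A$ nonsingular whose encoders are not almost surely affine in $z_t$. More strongly, if $h\le\chi_s$, then every pair $(\hat A,\hat B)$ of any order with $\hat A$ stable is exact for some bounded encoder. If $h\le\chi_u$, the same holds for every pair with $\hat A$ antistable.
\end{itemize}
\end{theorem}

\begin{proof}
There are four steps:
\begin{itemize}
\item Step 1 writes the stable and antistable modes as filters and proves \eqref{balance}.
\item Step 2 shows that learned modes on the unit circle are constant.
\item Step 3 applies Proposition \ref{rigidity} in both directions of time and proves (a).
\item Step 4 constructs the false models in (b).
\end{itemize}

\textbf{Step 1.} Let $w_t$ be a stationary solution of $w_{t+1}=Mw_t+\gamma(u_t)$ with $M$ nonsingular. If $M$ is stable, then $M^Nw_{t-N}\to0$ in probability, so $w$ is the filter defined by $M$ and $\gamma$. If $M$ is antistable, put $u'_t=u_{-1-t}$ and $w'_t=w_{-t}$. Then
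\[
w'_{t+1}=M^{-1}w'_t-M^{-1}\gamma(u'_t),
\]
so $w'$ is a filter of the reversed inputs. Reversal exchanges $\cP_0$ and $\cF_0$, and it preserves $h$ and Assumption \ref{mixing}. It also preserves \eqref{separation}, with a new $\beta$, because
\[
\sum_{k<N}\lambda^{-k-1}d_k=\lambda^{-N}\sum_{k<N}\lambda^kd_{N-1-k}
\]
for any numbers $d_k$.

Split $z_t=(z^s_t,z^u_t)$ along the stable and antistable subspaces of $A$. Then $z^s_0$ is $\cP_0$-measurable and $z^u_0$ is $\cF_0$-measurable. Proposition \ref{rigidity} applies to $z^s$ with $\chi=\chi_s$, and to the reversal of $z^u$ with $\chi=\chi_u$.

Since the inputs come from a policy, $\cP_0$ and $\cF_0$ are conditionally independent given $z_0$. Hence
\[
H(u_{-1}\mid z_0)=H(u_{-1}\mid z_0,\cF_0)=H(u_{-1}\mid z_0^s,\cF_0)=h-\min\{h,\chi_s\}.
\]
Reversal gives the other identity in \eqref{balance}. Since $\log(1/|\det A|)=\chi_s-\chi_u$, condition \eqref{threshold} reads $h-\chi_u>\max\{0,\chi_s-\chi_u\}$. This is the stated equivalence.

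\textbf{Step 2.} Take an exact model with $\hat A$ nonsingular. Split $\hat z_t=f(x_t)$ into $(\hat z_t^s,\hat z_t^c,\hat z_t^u)$, according to the eigenvalues of $\hat A$ inside, on and outside the unit circle. Triangularize the middle block over $\mathbb C$. To show that $\hat z^c_t$ is constant, it suffices by induction to treat one coordinate $w_t$ satisfying
\[
w_{t+1}=\mu w_t+\gamma(u_t),\qquad|\mu|=1,
\]
where the coordinates already shown to be constant are absorbed into $\gamma$.

Let $\Psi_t=\E\,e^{-|w_0-w'|}$, where $w'$ is a conditionally independent copy of $w_0$ given $\cP_t$. For $t\ge0$, the difference $w_t-\mu^tw_0$ is $\cP_t$-measurable. So $\Law(w_t\mid\cP_t)$ is an isometric image of $\Law(w_0\mid\cP_t)$, and stationarity gives $\Psi_t=\Psi_0$. By Step 1, $w_0$ is a function of the whole input sequence, so $\Psi_t\to1$ by martingale convergence. Thus $\Psi_0=1$, which means that $w_0$ is $\cP_0$-measurable. By reversal it is also $\cF_0$-measurable, and hence constant.

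\textbf{Step 3.} Suppose $h>\max\{\chi_s,\chi_u\}$. The filter $\hat z^s_0$ is a function of $z_0$, so it is measurable with respect to $\sigma(z_0^s)\vee\cF_0$. By Proposition \ref{rigidity}(b), it is an affine function of $z^s_0$ whose linear part intertwines the stable blocks of $A$ and $\hat A$. By reversal, the same holds for $\hat z^u_0$ and $z^u_0$. Together with Step 2, this gives $\hat z_t=Tz_t+c$ with $TA=\hat AT$.

Substitution into the model equation gives $(TB-\hat B)u=(\hat A-I)c$ for every $u\in U$. The differences of $U$ span $\R^d$, so $TB=\hat B$ and $\hat Ac=c$. Finally, $TA^kB=\hat A^k\hat B$ for all $k$. Hence $T$ is surjective if $(\hat A,\hat B)$ is controllable.

\textbf{Step 4.} Suppose $h\le\chi_s$. By \eqref{balance}, $u_{t-1}$ is a function of $z_t$. So is $z_{t-1}=A^{-1}(z_t-Bu_{t-1})$, and by iteration so are all past inputs. For any stable $\hat A$ and any $\hat B$, there is therefore a bounded Borel encoder with
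\begin{equation}\label{replay}
f(x_t)=\sum_{k\ge0}\hat A^k\hat Bu_{t-1-k},
\end{equation}
and this model is exact.

To see that some of these encoders are not affine, choose a row $\hat B$ that is injective on $U$. Let $w^\mu_t$ be the process \eqref{replay} for the scalar $\hat A=\mu\in(0,1)$. Suppose a nontrivial combination $\sum_ic_iw_t^{\mu_i}$, with distinct $\mu_i$, were constant. Apply $\prod_i(\sigma-\mu_i)$, where $\sigma$ is the forward time shift. We find that $P(\sigma)\hat Bu_t$ is constant, for the nonzero polynomial
\[
P(s)=\sum_ic_i\prod_{j\ne i}(s-\mu_j).
\]
Each input would then be determined by the earlier ones, contradicting $h>0$. So the $w^\mu_t$ are linearly independent modulo constants, and at most $n$ of them are affine in $z_t$.

If $h\le\chi_u$, then $z_t$ determines $u_t$ and hence all future inputs. The same argument applies in reversed time, with $f(x_t)=-\sum_{k\ge0}\hat A^{-k-1}\hat Bu_{t+k}$.
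\end{proof}

\begin{remark}
The failure in (b) persists for smooth encoders. Smooth compactly supported functions are dense in $L^2(\Law(x_t))$, and the loss is continuous in that norm. So when $h\le\chi_s$, every stable model attains arbitrarily small loss with smooth encoders of uniformly bounded second moment. Section \ref{results} gives an exact false model with an injective $C^1$ encoder.
\end{remark}

\begin{remark}
Part (a) does not use the injectivity of $g$, and it also covers encoders that read a window $(x_{t-k},\dots,x_t,u_{t-k},\dots,u_{t-1})$. Indeed, Steps 2 and 3 only need $\hat z_0$ to be measurable with respect to each of $\sigma(z_0)\vee\cP_0$ and $\sigma(z_0)\vee\cF_0$. The first holds because $A$ is invertible. The second holds because $\hat z_k$ has this measurability, and $\hat z_0$ can be computed from $\hat z_k$ and $u_{[0,k)}$.
\end{remark}

\subsection{Single-Input Systems in Controllable Canonical Form}
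We now take $d=1$ and the model class of \cite{source}:
\[
A=\begin{bmatrix}0&1&\cdots&0\\ \vdots&&\ddots&\vdots\\ 0&0&\cdots&1\\ a_1&a_2&\cdots&a_n\end{bmatrix},\qquad
B=\begin{bmatrix}0\\ \vdots\\0\\ b\end{bmatrix},\qquad b\ne0 .
\]
The learned matrices have the same form and order. The value $\hat b\ne0$ is fixed in advance, and $\hat a_1,\dots,\hat a_n$ are free, so $\hat A$ may be singular. Put $\alpha=\hat b/b$. Since $|\det A|=|a_1|$, the threshold depends on a single coefficient.

\begin{theorem}\label{canonical}
Suppose Assumptions \ref{mixing} and \ref{nonres} hold. The loss \eqref{loss} has the unique minimizer $\hat A=A$, $f(x_t)=\alpha z_t$, up to null sets, if and only if
\[
H(u_t\mid z_t)>\max\{0,\log(1/|a_1|)\}.
\]
In that case, for every $R$ there is a constant $C$, depending on $R$, $\hat b$ and the law of $(z_t,u_t)$, such that
\begin{equation}\label{bound}
\|\hat A-A\|^2+\E|f(x_t)-\alpha z_t|^2\le C\,\cL(f,\hat A,\hat B)
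\end{equation}
whenever $\|\hat A\|\le R$ and $\E|f(x_t)|^2\le R$.
\end{theorem}

\begin{proof}
If the inequality fails, Theorem \ref{main}(b) gives infinitely many minimizers. Suppose it holds. We prove uniqueness in Step 1. In Step 2 we prove \eqref{bound} by applying Theorem \ref{main} to a model of order $2n$.

\textbf{Step 1.} Take an exact model. If $\ell\hat A=0$ for a nonzero row $\ell$, then $\ell\hat B\ne0$ by controllability, and $\ell f(x_t)=\ell\hat Bu_{t-1}$. This gives $H(u_{t-1}\mid z_t)=0$, contradicting \eqref{balance}. So $\hat A$ is nonsingular, and Theorem \ref{main}(a) applies with $T$ invertible. Similar companion matrices are equal, so $\hat A=A$. Then $TA^kB=\alpha A^kB$ for all $k$, so $T=\alpha I$. Finally $c=0$, because $1$ is not an eigenvalue of $A$.

\textbf{Step 2.} We work in the $L^2$ space of the stationary process, where the shift $\sigma$ is unitary and the functions of $z_0$ form a closed subspace. Put
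\[
e=f(x_0)-\alpha z_0,\qquad \varrho=(\sigma-\hat A)f(x_0)-\hat Bu_0 .
\]
Then $\cL=\|\varrho\|^2$ and
\begin{equation}\label{erroreq}
(\sigma-\hat A)e=\varrho+\alpha(\hat A-A)z_0 .
\end{equation}
Since $A$ has no eigenvalue on the unit circle, $\sigma-\hat A$ has a bounded inverse for $\hat A$ near $A$, and this inverse depends continuously on $\hat A$.

Suppose \eqref{bound} fails for every $C$. Then there are admissible pairs $(f_k,\hat A_k)$ for which the left side exceeds $k\|\varrho_k\|^2$. The left side is bounded, so $\varrho_k\to0$. Along a subsequence, $\hat A_k$ converges and $f_k(x_0)$ converges weakly. The limit is an exact model, so $\hat A_k\to A$ by Step 1.

Let $\varepsilon_k=\|\hat A_k-A\|$. By \eqref{erroreq}, $\|e_k\|=O(\|\varrho_k\|+\varepsilon_k)$. The choice of the sequence then forces $\varepsilon_k>0$ for large $k$ and $\varrho_k/\varepsilon_k\to0$. The matrices $\hat A_k$ and $A$ differ only in the last row. So along a further subsequence, $\alpha(\hat A_k-A)/\varepsilon_k\to B\delta$ for a nonzero row $\delta$. By \eqref{erroreq}, $e_k/\varepsilon_k$ converges in $L^2$ to a function $e_*$ of $z_0$ with
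\[
\sigma e_*=Ae_*+B\delta z_0 .
\]
Hence $(z_0,e_*)$ is the output of an exact encoder for the model with matrices
\[
\begin{bmatrix}A&0\\ B\delta&A\end{bmatrix},\qquad\begin{bmatrix}B\\0\end{bmatrix}.
\]
The first matrix is nonsingular, so Theorem \ref{main}(a) gives an intertwining matrix $T$. Let $T_2$ be its lower block. Comparing transfer functions, we get
\[
T_2(sI-A)^{-1}B=(sI-A)^{-1}B\;\delta\,(sI-A)^{-1}B .
\]
Here $(sI-A)^{-1}B=b\,(1,s,\dots,s^{n-1})^T/p(s)$, where $p$ is the characteristic polynomial of $A$. The first coordinate of the identity shows that $p$ divides $\delta\,(1,s,\dots,s^{n-1})^T$. This polynomial has degree less than $n$, so $\delta=0$, a contradiction.
\end{proof}

\section{Results}\label{results}
In this section, we verify the assumptions for broad classes of systems and policies, and evaluate the threshold on examples. All examples are analytic, and no simulations are reported.

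\subsection{Systems and Policies That Satisfy the Assumptions}

\paragraph{Systems}
For a finite set $\mathcal D\subset\mathbb C$ containing $0$, let $\mathcal R(\mathcal D)$ be the set of $\lambda$ with $|\lambda|\notin\{0,1\}$ that have the following property. For every $\beta>0$ and all large $N$, some nonzero polynomial $P$ of degree less than $N$, with coefficients in $\mathcal D$, satisfies $|P(\lambda)|<\beta^N$. The covering argument below follows \cite{hochman}.

\begin{proposition}\label{generic}
The set $\mathcal R(\mathcal D)$ has Hausdorff dimension zero. Assumption \ref{nonres} holds for almost every $(a_1,\dots,a_n)$ in single-input canonical form. For any $d$ and any $B$ that is injective on $U$, it holds for almost every $A\in\R^{n\times n}$.
\end{proposition}

\begin{proof}
Reversing the coefficients exchanges $\lambda$ and $1/\lambda$, so it suffices to consider an annulus $\varepsilon\le|\lambda|\le1-\varepsilon$. Let $d_0$ be the least modulus of a nonzero element of $\mathcal D$. Divide $P$ by its lowest power of $s$ and apply Jensen's formula. This shows that $P$ has at most $k$ nonzero roots in $|s|\le1-\varepsilon/2$, where $k\ge1$ depends only on $\varepsilon$ and $\mathcal D$. All other roots are at distance at least $\varepsilon/2$ from $\lambda$. If $\omega$ is the distance from $\lambda$ to the nearest root, then
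\[
|P(\lambda)|\ge d_0(\varepsilon/2)^N\min\{1,\omega\}^k .
\]
Let $\beta<\varepsilon/2$. For all large $N$, each point of $\mathcal R(\mathcal D)$ in the annulus lies within $(d_0^{-1}(2\beta/\varepsilon)^N)^{1/k}$ of one of at most $N|\mathcal D|^N$ roots. The dimension is thus at most $k\log|\mathcal D|/\log(\varepsilon/(2\beta))$, which tends to zero with $\beta$.

For a controllable single-input system, $\ell B\ne0$ for every left eigenvector. So \eqref{separation} fails only for eigenvalues in $\mathcal R(U-U)$. This set is null in $\mathbb C$, and its real part $\mathcal R(U-U)\cap\R$ is null in $\R$. The coefficients depend smoothly on the real roots and the conjugate pairs of roots, so the exceptional coefficients form a null set.

For the last claim, almost every $A$ is invertible, has simple spectrum, and has each $B(u-u')$ with $u\ne u'$ as a cyclic vector. Then $\ell B$ is injective on $U$ for every left eigenvector $\ell$. The matrices $sA$, $s>0$, have the same left eigenvectors. By the first claim, applied to the sets $\mathcal D=\ell B(U-U)$, Assumption \ref{nonres} holds for almost every $s$. Integration in polar coordinates completes the proof.
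\end{proof}

The condition can also be checked for explicit systems. Let $U=\{-1,1\}$, and let $\lambda$ be an algebraic number that is not an algebraic integer, such as $9/10$. A nonzero polynomial $P$ with coefficients in $\{0,\pm1\}$ is monic up to sign, so $P(\lambda)\ne0$. For a fixed integer $q$, the number $q^NP(\lambda)$ is a nonzero algebraic integer whose conjugates are $e^{O(N)}$. Its norm has modulus at least one, which gives \eqref{separation}.

\paragraph{Policies}
Assumption \ref{mixing} holds in each of the following cases.
\begin{itemize}
\item \emph{Open-loop random inputs.} The matrix $A$ is stable and the $u_t$ are independent and identically distributed.
\item \emph{Randomized feedback.} The matrix $A$ is stable, and $\pi(u\mid z)$ is Lipschitz in $z$ and bounded below by a positive constant. The stationary states are bounded, and two of them driven by the same word approach each other exponentially. So the probabilities of that word from the two states agree up to a uniform factor. Hence there is $c>0$ with $\mathbb P(\Gamma\cap\Gamma')\ge c\,\mathbb P(\Gamma)\mathbb P(\Gamma')$ for all $\Gamma\in\cP_0$ and $\Gamma'\in\cF_0$. Applying this to an event of $\cP_0\cap\cF_0$ and its complement proves the assumption.
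\item \emph{Unstable systems.} Let $A$ have no eigenvalue of modulus $0$ or $1$. Take independent, identically distributed inputs, and let $z_t$ be the bounded solution of \eqref{system}. The history up to $z_0$ generates $\cP_0\vee\sigma(z_0^u)$, and $(u_0,z_0^u)$ is independent of $\cP_0$. So this process is generated by the feedback policy $\pi=\Law(u_0\mid z^u_0)$.
\end{itemize}

\subsection{Examples}

\paragraph{White Noise Can Be Insufficient}
Fair independent $\pm1$ inputs are persistently exciting of every order. Yet they identify a stable non-resonant latent system only when $|\det A|>1/2$. If all poles have modulus $0.9$, the system is identifiable for $n\le6$ and not for $n\ge7$, because $0.9^6>1/2>0.9^7$.

For a concrete false model, take $z_{t+1}=az_t+u_t$ with $0<a<1/2$, and let $g$ be the identity. Choose any $0<\hat a<a$. The states of the systems with poles $a$ and $\hat a$ fill two Cantor sets of measure zero, whose gaps correspond in order. The ratio of the lengths of corresponding gaps of generation $j$ is a constant times $(\hat a/a)^j$. Let $f'$ vanish on the first Cantor set. On each gap, let it be a rescaled copy of a fixed bump that is positive inside the gap, with integral equal to the length of the corresponding gap. Then $f'$ is continuous. With the right constant of integration, $f$ is a strictly increasing $C^1$ encoder that matches the two Cantor sets digit by digit. It has zero loss for the wrong pole $\hat a$.

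\paragraph{Thruster Firing}
Consider $\ddot q+\nu\dot q+\omega^2q=u$ with $\nu,\omega>0$, sampled with period $T_s$ and a zero-order hold. Then $|\det A|=e^{-\nu T_s}$. Suppose that a thruster fires independently at each step with probability $p\in(0,1)$, in either direction with equal chance. Under Assumption \ref{nonres}, the latent model is identifiable exactly when
\[
p\log\frac2p+(1-p)\log\frac1{1-p}>\nu T_s .
\]
The entropy supplied per second must exceed the damping rate. The size of the thrust plays no role.

\paragraph{Assumption \ref{mixing} Cannot Be Dropped}
Let $w_t\in\{0,1\}$ be fair independent bits, and put $u_t=w_{t+1}-\frac34w_t$. Take a non-resonant $a\in[0.6,0.8]$ with $a\ne\frac34$. The stationary solution of $z_{t+1}=az_t+u_t$ is
\[
z_t=w_t+\big(a-\tfrac34\big)\sum_{k\ge0}a^kw_{t-1-k}.
\]
Since $|z_t-w_t|\le3/8$, the bit $w_t$ is the integer nearest to $z_t$. The inputs therefore come from a policy, with entropy $\log2>\log(1/a)$. Nevertheless, rounding is an exact encoder for the false pole $\frac34$. The learner has found the internal state of the input generator.

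\paragraph{Assumption \ref{nonres} Cannot Be Dropped}
Take $z_{t+1}=\frac12z_t+u_t$, with independent, identically distributed inputs whose support is $\{0,1,2\}$. The words $(2,0)$ and $(0,1)$ lead from any state to the same state. An exact scalar model with $\hat b\ne0$ must then satisfy $2\hat a\hat b=\hat b$. So $\hat a=\frac12$, and stationarity gives $f(x_t)=\hat bz_t$. This resonant system is identified in canonical form however small the input entropy is.

\section{Discussion}
We have determined when one stationary trajectory with discrete inputs identifies a linear latent dynamic system. For almost every system and every policy satisfying the mixing condition, the policy must be random and must supply entropy faster than the dynamics contract volume. Above this rate, one trajectory replaces the counterfactual experiments of \cite{source}. At or below it, a small prediction loss is no evidence for the learned model, unless the encoder is restricted by further prior knowledge.

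Several limitations remain. The theorems concern linear dynamics without process noise, and we do not know the threshold for the affine nonlinear systems of \cite{source}. The encoder is identified only almost surely under the stationary law, although the matrices are identified completely. The constant in \eqref{bound} comes from compactness, so we have no explicit sample complexity. Finally, the methods of \cite{openai,kk,rapaport26} suggest that Assumption \ref{nonres} could be weakened to the nonvanishing of the sums in \eqref{separation}. We have not proved this.

\end{document}
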